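# A blind Dutch book for misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Dutch-book argument against misspecified learning relies on a bookmaker who knows the true data-generating process, at least approximately. We show that she does not need this knowledge. States and signals are finite, and the agent updates with a finite-order Markov model. The bookmaker knows only his beliefs and that signals are stationary with bounded rank, as in a hidden Markov model with at most $d$ hidden states. Stakes are unrestricted, but her expected loss must be arbitrarily small under every such process. She can then make a unit expected profit in a state exactly when the true law in that state is not part of any stationary data-generating process that justifies the agent's beliefs. The number of periods she needs depends neither on the size of his error nor on the speed of mixing. Against an i.i.d. model, $24d^2$ periods suffice, and the quadratic order is optimal. In any finite learning environment with $k$ states and known supports, $2k-1$ past observations from prescribed states yield fair bets that never lose in expectation and that profit whenever an informed bookmaker could. This number is optimal in the worst case.

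## 1 Introduction

Catonini and Lanzani (2022, henceforth CL) identify a general sense in which learning with a wrong model is harmful. An agent (*he*) receives information about a state, and after each piece of information a bookmaker (*she*) proposes a bet on the state. Unless his beliefs come from a lexicographic prior and the true likelihoods, he accepts bets that on average lose in some state and win in none. To write down these bets, however, she must know the true likelihoods, up to an error that is small relative to his. Is misspecification still harmful when nobody knows the truth?

The force of the argument depends on the answer. A classical Dutch book reveals a defect of the agent because the bookmaker uses no information that he lacks (Lewis, 1999). Losing to a better informed opponent reveals much less. She could estimate the likelihoods first, but the data this requires grow without bound as his error shrinks or as signals become more persistent.

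We study a *blind* bookmaker. She knows the agent's beliefs, which follow a finite-order Markov model with finitely many states and signals. About the truth, she knows only that signals are stationary and satisfy a rank bound. The bound admits every stationary hidden Markov model with $d$ hidden states. Her stakes are unrestricted, but her expected loss must be arbitrarily small in every state and under every admissible process.

Such a bookmaker is also safe against mixtures of admissible processes, and in a mixture errors of opposite signs can cancel. Our main result, Theorem 1, shows that they stop cancelling after a fixed number of periods. Within that horizon, she can profit in a state if and only if the true law in that state cannot be completed to a stationary data-generating process (DGP) under which the agent is a correct Bayesian. The horizon is the same for all sizes of the error and all degrees of persistence.

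With independent signals, the idea is simple. She uses the agent's first belief revision as the stake of a bet on his second, so her expected profit is a square. Dependence destroys this argument, because no waiting time makes two revisions exactly independent. We restore it with a *reset*: a fixed, signed combination of signal patterns across which expectations factor, whatever the unknown parameters. There is one family of resets for each rank, and the bookmaker combines them lexicographically.

Second, for an agent with an i.i.d. model, Theorem 2 shows that the result is tight. The horizon in Theorem 1 is at most $24d^2$, while more than $d(d+1)/2$ periods are needed even to profit from an i.i.d. truth. The theorem also characterizes the errors that fair bets can exploit when no expected loss is tolerated.

Third, the state need not be verifiable. Suppose that bets are on signals and that the agent entertains finitely many ergodic models of bounded rank. Theorem 3 shows that he is exposed exactly when the truth is not a mixture of his models.

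Finally, we turn to the general finite environment of CL, with arbitrary beliefs and known supports. By Theorem 4, one past observation from one state and two from each other state can replace all further knowledge of the likelihoods, provided fair bets are accepted. In the Monty Hall problem of CL, five observations are necessary and sufficient.

**Related literature.** Coherence in the sense of statewise expected losses goes back to Freedman and Purves (1969), and appears in finance as statistical arbitrage (Bondarenko, 2003). Separation arguments like those of Lane and Sudderth (1984) relate immunity over a class of processes to the existence of a prior on that class. They do not say which processes such a prior can charge, which is the issue here. The closest result on bookmaker ignorance is Proposition 1 of CL, whose tolerance vanishes with the agent's error. Von Beringe and Whitmeyer (2024) study a principal who knows the signal distribution but does not see the realization. Martingale restrictions conditional on the realized state are used by Bossaerts (2004). Testing by betting (Shafer, 2021) does not require a fixed-horizon bet to avoid expected losses under every alternative.

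Polynomials in the probabilities have unbiased estimators from independent samples (Halmos, 1946). This fact underlies the surplus extraction of Fu et al. (2014). Combined with squaring, it gives the peer prediction mechanism of Kong (2020) and unbiased tests in McCormack (2025). We borrow it for the independent case and for Theorem 4. Theorem 1 concerns a single dependent path, where independent samples are unavailable.

Resets rest on the theorem of Amitsur and Levitzki (1950). The nearest idea is in Navascués and Vértesi (2018), who use polynomial identities and central polynomials to annihilate, cut and glue matrix product states. Their operators act as multiples of the identity and join two parts of a chain. Ours act as multiples of a rank-one projection and make the two parts independent.

The linear representation of finite-rank processes is classical (Gilbert, 1959; Heller, 1965). Two hidden Markov models with $d$ states coincide if they agree on $2d-1$ periods (Paz, 1971). Corollary 1 shows that the right order becomes $d^2$ when an ergodic one is compared with an arbitrary mixture. For mixtures of i.i.d. laws, see Vandermeulen and Scott (2019).

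## 2 Framework

The set $\mathcal S$ of *states* and the set $X$ of *signals* are finite, each with at least two elements. One signal arrives in each period. A *word* $h$ is a finite, possibly empty, sequence of signals, and $|h|$ is its length. A *process* $P$ assigns to each word the probability that the signals begin with it. All processes are stationary:
$$P(\varnothing)=1,\qquad \sum_{x\in X}P(hx)=P(h)=\sum_{x\in X}P(xh).$$
A DGP is a list of processes $(P_s)_{s\in\mathcal S}$. Processes carry the topology of pointwise convergence.

The *rank* of $P$ is the rank of the infinite matrix $[P(uv)]_{u,v}$. A *hidden Markov model* with $d$ hidden states is a process of the form
$$P(x_1\dots x_n)=aA(x_1)\cdots A(x_n)e.$$
Here the $A(x)$ are nonnegative $d\times d$ matrices whose sum is stochastic, $a$ is an invariant distribution of that sum, and $e$ is a column of ones. Its rank is at most $d$. The processes of rank one are the i.i.d. ones.

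A *claim* is a finite linear combination of words, where the word $h$ pays one unit if the signals begin with $h$. Extending $P$ linearly, $P(F)$ is the expected payment of claim $F$. The *degree* of a claim is the length of its longest word. Claims are multiplied by concatenation, with the empty word as unit. The claim $\tau=\sum_{x\in X}x$ skips one period, and stationarity says that $P(\tau F)=P(F)=P(F\tau)$.

## 3 Belief systems

The agent has *memory* $m\ge0$. The *contingencies* are the words of length at least $m$, and his beliefs are
$$\mu(s|x_1\dots x_n)\ \propto\ \kappa_s(x_1\dots x_m)\prod_{i=m+1}^n q_s(x_i|x_{i-m}\dots x_{i-1}),\tag{1}$$
where all factors are positive. This covers every Bayesian with a full-support prior and a full-support Markov model of order $m$. The weights $q_s$ need not sum to one, so likelihoods raised to a power are also allowed.

We call the agent an *i.i.d. Bayesian* if $m=0$ and each $q_s$ is a probability distribution. We then write $Q_s$ for the corresponding i.i.d. process.

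The bookmaker's profit in state $s$ will depend only on the true process in that state. So we compare beliefs with a pair $(s,P)$. Given $s$, let $L_t(h)=\mu(t|h)/\mu(s|h)$.

**Definition 1.** The belief system $\mu$ is **coherent with** $(s,P)$ if, for every state $t$ and contingency $h$,
$$\sum_xP(hx)L_t(hx)=P(h)L_t(h)=\sum_xP(xh)L_t(xh).\tag{2}$$

Thus, the odds against the true state do not change on average when a signal is added at either end of the record.

**Definition 2.** The belief system $\mu$ is **consistent with** $(s,P)$ if there are a full-support prior $\pi$ and a DGP $(P_t)_{t\in\mathcal S}$ with $P_s=P$ such that, for every state $t$ and contingency $h$,
$$\pi_tP_t(h)=\mu(t|h)\sum_{t'}\pi_{t'}P_{t'}(h).\tag{3}$$

**Example 1.** We take the startup of CL as a running example. The startup is good or bad, and each period brings a success $\gamma$ or a failure $\beta$. The founder is an i.i.d. Bayesian with $q_{\rm good}(\gamma)=2/3$ and $q_{\rm bad}(\gamma)=1/3$. The first equality in (2) reduces to $P(hx)=P(h)q_s(x)$. Hence his beliefs are coherent with $(s,P)$ if and only if $P=Q_s$. $\triangle$

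## 4 Blind Dutch-booking

A *system of gambles* $g$ gives the agent a prize $g(s|h)$ if contingency $h$ is reached and the state is $s$. It has *horizon* $N$ if $g(\cdot|h)=0$ whenever $|h|>N$. All systems have a finite horizon. The bookmaker's expected profit is
$$\Gamma_g(s,P)=-\sum_hP(h)g(s|h).$$

The system is *fair* if $\sum_s\mu(s|h)g(s|h)=0$ for all $h$. As in CL, it is *acceptable* if this sum is positive whenever $g(\cdot|h)\neq0$. A fair system becomes acceptable when a small premium is added to all prizes up to its horizon. The cost to the bookmaker is uniformly small.

Given a DGP, CL call the agent *Dutch-booked* if some acceptable $g$ has $\Gamma_g(s,P_s)\ge0$ for all $s$, with one inequality strict.

Our bookmaker knows only that each $P_s$ lies in the class
$$\mathcal P_d=\{P:\ [P(ucv)]_{u,v}\text{ has rank at most }d\text{ for every }c\in X^m\}.$$
For $m=0$, these are the processes of rank at most $d$. For every $m$, the class contains all hidden Markov models with at most $d$ hidden states. It is compact, because it is defined by the vanishing of minors.

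Every member of $\mathcal P_d$ has rank at most
$$D=d|X|^m.$$
Indeed, the rows of $[P(uv)]$ with $|u|\ge m$ lie in $|X|^m$ spaces of dimension at most $d$, and by stationarity the other rows are sums of these.

**Definition 3.** The agent can be **blindly Dutch-booked** at $(s,P)\in\mathcal S\times\mathcal P_d$ if, for every $\varepsilon>0$, there is an acceptable system $g$ with
$$\Gamma_g(s,P)\ge1\qquad\text{and}\qquad\Gamma_g\ge-\varepsilon\ \text{ on }\mathcal S\times\mathcal P_d.$$
He can be blindly Dutch-booked **within horizon $N$** if all these systems can be chosen with horizon $N$.

Some concession $\varepsilon$ is unavoidable in general. When an i.i.d. Bayesian is right, every nonzero acceptable system gives the bookmaker an expected loss in some state.

Two kinds of fair trades will suffice. Fix $s\ne t$. Let $g_h$ be the gamble, offered at $h$, in which the agent pays $L_t(h)$ in state $s$ and receives $1$ in state $t$. The *forward trade* at $h$ is $\sum_xg_{hx}-g_h$, and the *backward trade* is $\sum_xg_{xh}-g_h$. Under every process, both have zero expected profit in all states other than $s$. In state $s$, their profits are
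$$\sum_xP(hx)L_t(hx)-P(h)L_t(h)\qquad\text{and}\qquad\sum_xP(xh)L_t(xh)-P(h)L_t(h).\tag{4}$$
A violation of (2) therefore makes some trade profitable in one direction. The difficulty is that a blind bookmaker does not know the direction.

**Example 2.** Take $s={\rm good}$. With stake $1/L_{\rm bad}(h)$, the forward trade at $h$ pays the bookmaker $1$ if the next signal is a failure and $-1/2$ if it is a success. It pays nothing in the bad state.

Let her make this trade after the first period, multiplied by $1$ if the first signal was a failure and by $-1/2$ otherwise. If signals are i.i.d. with success probability $p$, she earns $(1-3p/2)^2$ in the good state. This is positive unless the founder is right. However, she loses if $p=2/3$ and consecutive signals are negatively correlated. $\triangle$

## 5 The Dutch-book theorem for a blind bookmaker

Let
$$N^*=8(D-1)(3D-1)+2(m+1)\le24D^2.$$

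**Theorem 1.** *Consider an agent with beliefs (1). For every $(s,P)\in\mathcal S\times\mathcal P_d$, the following are equivalent:*

1. *$\mu$ is coherent with $(s,P)$;*
2. *$\mu$ is consistent with $(s,P)$;*
3. *the agent cannot be blindly Dutch-booked at $(s,P)$;*
4. *the agent cannot be blindly Dutch-booked at $(s,P)$ within horizon $N^*$.*

*Moreover, let $\varphi:\mathcal S\times\mathcal P_d\to\mathbb R$ be upper semicontinuous and negative at every pair with which $\mu$ is coherent. Then a single acceptable system with horizon $N^*$ satisfies $\Gamma_g>\varphi$ everywhere.*

For instance, let $K$ be a compact set of pairs at which coherence fails. Take $\varphi=1$ on $K$ and $\varphi=-\varepsilon$ elsewhere. The resulting system Dutch-books the agent, in the sense of CL, under every DGP with $(s,P_s)\in K$ for all $s$. Under any other admissible DGP, it costs at most $\varepsilon$. Enlarging $K$ or lowering $\varepsilon$ changes the stakes but leaves the horizon fixed.

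The theorem rests on a result about processes alone. Let $\mathcal B$ and $\mathcal B'$ be finite sets of claims of degree at most $\ell$. Say that $P$ *satisfies the restrictions* if $P(ub)=P(b'u)=0$ for every word $u$, every $b\in\mathcal B$ and every $b'\in\mathcal B'$.

**Proposition 1.** *Fix $D\ge1$, and let $\mathcal V$ be the span of the claims $ub$ and $b'u$ with $|u|\le8(D-1)(3D-1)+\ell$.*

*(a) There are $G_1,\dots,G_D\in\mathcal V$ such that, for every ergodic $P$ of rank $r\le D$, we have $P(G_j)=0$ for $j>r$, and $P(G_r)>0$ if $P$ violates the restrictions.*

*(b) Let $\mathcal K$ be a compact set of processes of rank at most $D$. Let $\varphi:\mathcal K\to\mathbb R$ be upper semicontinuous and negative wherever the restrictions hold. Then some $F\in\mathcal V$ has $P(F)>\varphi(P)$ for all $P\in\mathcal K$.*

We prove the proposition in Section 5.1.

**Proof of Theorem 1.**

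**1 ⇒ 2)** For contingencies $h$, let $Z_t(h)=P(h)L_t(h)$. The first equality in (2) gives $Z_t(h)=\sum_{v\in X^m}Z_t(hv)$. Use this formula to define $Z_t$ on shorter words. By (2),
$$\sum_xZ_t(hx)=Z_t(h)=\sum_xZ_t(xh)$$
for all words. So $P_t=Z_t/Z_t(\varnothing)$ is a process, and $P_s=P$. Equation (3) holds with $\pi_t\propto Z_t(\varnothing)$.

**2 ⇒ 3)** By (3), $P_t$ is proportional to $PL_t$ on contingencies. By (1), for $c\in X^m$,
$$L_t(ucv)=L_t(uc)L_t(cv)/L_t(c).\tag{5}$$
Thus $[P_t(ucv)]_{u,v}$ is obtained from $[P(ucv)]_{u,v}$ by rescaling rows and columns, and $P_t\in\mathcal P_d$. For an acceptable $g$, equation (3) gives
$$\sum_t\pi_t\Gamma_g(t,P_t)=-\sum_h\Big(\sum_{t'}\pi_{t'}P_{t'}(h)\Big)\sum_t\mu(t|h)g(t|h)\le0.\tag{6}$$
If $\Gamma_g\ge-\varepsilon$ everywhere, then $\Gamma_g(s,P)\le\varepsilon/\pi_s$. This is below $1$ for small $\varepsilon$.

**3 ⇒ 4)** This is immediate.

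**The last statement.** Fix $s$. For $t\ne s$ and $c\in X^m$, let
$$b_{t,c}=\sum_x\frac{L_t(cx)}{L_t(c)}\,cx-c,\qquad b'_{t,c}=\sum_x\frac{L_t(xc)}{L_t(c)}\,xc-c.$$
Collect these claims in $\mathcal B$ and $\mathcal B'$, with $\ell=m+1$. By (4) and (5), the forward trade at $uc$ earns $L_t(uc)P(ub_{t,c})$ in state $s$. The backward trade at $cu$ earns $L_t(cu)P(b'_{t,c}u)$.

This has two consequences. First, $P$ satisfies the restrictions if and only if $\mu$ is coherent with $(s,P)$. Second, for every $F\in\mathcal V$, some fair system with horizon $N^*$ earns $P(F)$ in state $s$ and zero in the other states, under every $P$.

Apply Proposition 1(b) to $\mathcal P_d$ and $\varphi(s,\cdot)$, and add the resulting systems over $s$. We obtain a fair $g$ with $\Gamma_g>\varphi$. The difference $\Gamma_g-\varphi$ is lower semicontinuous on a compact set, so it has a positive minimum. A small enough premium makes $g$ acceptable and preserves the inequality.

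**4 ⇒ 1)** If coherence fails at $(s,P)$, apply the last statement with $\varphi=1$ at $(s,P)$ and $\varphi=-\varepsilon$ elsewhere. $\blacksquare$

### 5.1 Resets

The first lemma collects basic facts on finite-rank processes. Its proof is in the Appendix. Given matrices $A(x)$, we write $A(F)$ for the matrix obtained by substituting them into the claim $F$.

**Lemma 1.** *Let $P$ have finite rank $r$.*

*(a) There are $r\times r$ matrices $A(x)$, a row $a$ and a column $e$ with $P(F)=aA(F)e$ for all $F$. The rows $aA(u)$ with $|u|<r$ span $\mathbb R^r$, and so do the columns $A(v)e$ with $|v|<r$. The matrix $T=A(\tau)$ satisfies $aT=a$ and $Te=e$.*

*(b) If $P$ is ergodic, then $I-T$ has rank $r-1$, and the matrices $A(w)$ with $|w|\le3(r-1)$ span all $r\times r$ matrices.*

*(c) If $P$ is not ergodic, it is a finite mixture of ergodic processes of rank less than $r$.*

Suppose that a claim $W$ has $A(W)=c\,ea$ for a scalar $c$. Then
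$$P(FWF')=c\,P(F)P(F')\qquad\text{for all claims }F,F'.$$
Up to the factor $c$, the claims before and after $W$ behave as if they were evaluated on independent paths. The next lemma shows that such claims can be written down without knowing $P$.

**Lemma 2.** *For each $r\ge1$, there is a finite set $\mathcal W_r$ of claims of degree at most $(r-1)(12r-5)$ such that, for every ergodic $P$:*

*(a) if $P$ has rank less than $r$, then $A(W)=0$ for all $W\in\mathcal W_r$;*

*(b) if $P$ has rank $r$, then $A(W)=c_W\,ea$ for all $W\in\mathcal W_r$, where the scalars $c_W$ depend on $P$ and are not all zero.*

**Proof.** For $r=1$, take the empty word. Let $r\ge2$ and $k=2(r-1)$, and define
$$\operatorname{St}(M_1,\dots,M_k)=\sum_\sigma\operatorname{sgn}(\sigma)M_{\sigma(1)}\cdots M_{\sigma(k)},$$
where $\sigma$ ranges over permutations. The Amitsur–Levitzki theorem states that this polynomial vanishes on square matrices of size at most $k/2=r-1$.

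Let $\delta=1-\tau$, and let $\mathcal W_r$ consist of the claims
$$W=\operatorname{St}(u_1\delta,\dots,u_k\delta)\;w\;\operatorname{St}(\delta v_1,\dots,\delta v_k),$$
where the $u_i$, the $v_i$ and $w$ are words of length at most $3(r-1)$. Their degree is at most $2k(3r-2)+3(r-1)=(r-1)(12r-5)$. Part (a) follows from the Amitsur–Levitzki theorem.

Now let $P$ have rank $r$, and choose a basis whose first vector is $e$. Since $(I-T)e=0$, each $A(u_i\delta)$ has a zero first column. When such matrices are multiplied, their lower-right blocks of size $r-1$ multiply. By the same theorem, the first factor of $A(W)$ has a zero lower-right block. Only its first row can be nonzero, so it equals $e\xi$ for some row $\xi$.

We show that $\xi\neq0$ for some choice of words. By Lemma 1(b), the matrices $A(u\delta)$ with $|u|\le3(r-1)$ span all matrices with a zero first column. These include the $k$ matrix units
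$$E_{12},\ E_{22},\ E_{23},\ E_{33},\ \dots,\ E_{r-1,r},\ E_{rr}.$$
Their product is nonzero only in the displayed order, so $\operatorname{St}$ takes the value $E_{1r}\ne0$ on them. By multilinearity, some choice of $u_1,\dots,u_k$ gives $\xi\neq0$.

The transposed argument, using $a(I-T)=0$, shows that the last factor equals $\zeta a$ for a column $\zeta$, which is nonzero for some $v_1,\dots,v_k$. Hence
$$A(W)=\big(\xi A(w)\zeta\big)\,ea.$$
When $\xi$ and $\zeta$ are nonzero, Lemma 1(b) provides a $w$ for which the scalar is nonzero. $\blacksquare$

**Proof of Proposition 1.**

**(a)** Define
$$G_r=\sum_{W\in\mathcal W_r}\ \sum_{|u|<r}\Big(\sum_{b\in\mathcal B}(Wub)^2+\sum_{b'\in\mathcal B'}(b'uW)^2\Big).$$
Each term ends with some $b$ or begins with some $b'$. The rest of the term has degree at most
$$2(r-1)(12r-5)+2(r-1)+\ell=8(r-1)(3r-1)+\ell,$$
so $G_r\in\mathcal V$.

Let $P$ be ergodic of rank $r$. By Lemma 2, $P(G_j)=0$ for $j>r$. Since $ae=1$, the lemma also gives
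$$P(G_r)=\Big(\sum_Wc_W^2\Big)\sum_{|u|<r}\Big(\sum_bP(ub)^2+\sum_{b'}P(b'u)^2\Big).$$
The first factor is positive. If the second is zero, Lemma 1(a) gives $A(b)e=0$ and $aA(b')=0$ for all $b$ and $b'$. Then $P$ satisfies the restrictions.

**(b)** Consider the vector $(P(G_D),\dots,P(G_1))$. For ergodic $P$, it is zero if the restrictions hold. Otherwise, by (a), it is nonzero and its first nonzero entry is positive.

By Lemma 1(c), every $P\in\mathcal K$ is a finite mixture of ergodic processes of rank at most $D$. So the first nonzero entry of its vector, if any, is positive. The vector is zero only if all components of $P$, and hence $P$ itself, satisfy the restrictions.

Let $\mathcal K_j=\{P\in\mathcal K:P(G_i)=0\text{ for all }i>j\}$. We construct $F_j\in\mathcal V$ with $P(F_j)>\varphi(P)$ on $\mathcal K_j$. The restrictions hold on $\mathcal K_0$, so we can take $F_0=0$.

Suppose that $F_{j-1}$ is given. On $\mathcal K_j$ we have $P(G_j)\ge0$, with equality exactly on $\mathcal K_{j-1}$. The set
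$$\{P\in\mathcal K_j:\varphi(P)\ge P(F_{j-1})\}$$
is compact and disjoint from $\mathcal K_{j-1}$. On this set, $P(G_j)$ is bounded away from zero and $\varphi(P)-P(F_{j-1})$ is bounded above. So $F_j=F_{j-1}+\Lambda G_j$ works for large $\Lambda>0$. Since $\mathcal K_D=\mathcal K$, take $F=F_D$. $\blacksquare$

### 5.2 The horizon and the concession

The next theorem shows that the quadratic horizon is necessary. It also determines what can be done without any concession, if the agent takes fair bets. Call a fair system *riskless* if $\Gamma_g\ge0$ on $\mathcal S\times\mathcal P_d$. The proof is in the Appendix.

**Theorem 2.** *Suppose that the agent is an i.i.d. Bayesian.*

*(a) If $N\le d(d+1)/2$, he cannot be blindly Dutch-booked within horizon $N$ at any pair $(s,P)$ with $P$ i.i.d. This remains true if the bound on losses is imposed only for hidden Markov models with at most $d$ hidden states.*

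*(b) Let $P\in\mathcal P_d$. Some riskless system has $\Gamma_g(s,P)>0$ if and only if $P$ is ergodic, $P$ has rank exactly $d$, and $\mu$ is not coherent with $(s,P)$. One riskless system with horizon $N^*$ profits at all these pairs.*

In Example 2, two periods exposed a wrong success rate. By (a), exposing the same error takes on the order of $d^2$ periods once the bookmaker must guard against $d$ hidden states. By (b), an arbitrarily small concession is what allows her to reach the processes of lower rank.

### 5.3 Unverifiable states

In much of the literature on misspecified learning, the state is a parameter of the agent's model and bets cannot be settled on it. So suppose that the gamble offered after each word $h$ pays $g(x|h)$ when the next signal is $x$.

The agent has a full-support prior $\pi$ over distinct ergodic processes $Q_1,\dots,Q_k$ of rank at most $d$. These need not have finite memory. He evaluates gambles with the conditional forecasts of $Q=\sum_i\pi_iQ_i$, which we assume positive on every word.

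The bookmaker earns $\Gamma_g(P)=-\sum_{h,x}P(hx)g(x|h)$. Definition 3 applies with the state omitted and with the class of processes of rank at most $d$. The horizon is the period in which the last gamble is settled.

**Theorem 3.** *In this setting, for every $P$ of rank at most $d$, the following are equivalent:*

1. *$P$ is a mixture of $Q_1,\dots,Q_k$;*
2. *the agent cannot be blindly Dutch-booked at $P$;*
3. *the agent cannot be blindly Dutch-booked at $P$ within horizon $8(d-1)(3d-1)+2dk$.*

For an ergodic truth, the agent is therefore exposed exactly when it lies outside the support of his prior. The argument also has a purely statistical consequence. Both proofs are in the Appendix.

**Corollary 1.** *Let $Q$ be ergodic of rank at most $d$, and let $\nu$ be a probability measure on the processes of rank at most $d$. If $\int P(h)\,d\nu(P)=Q(h)$ for all $|h|\le24d^2$, then $\nu$ is concentrated on $Q$. If $24d^2$ is replaced by $d(d+1)/2$, the conclusion fails for every full-support i.i.d. $Q$.*

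## 6 The Dutch-book theorem with precedents

Theorem 1 leaves out errors that appear only when the true laws in different states are compared. It also relies on stationarity. A few past observations remove both limits.

We now use the general environment of CL. There is a finite forest of contingencies, and each state $s$ induces a distribution $\eta^s$ over the paths from roots to leaves. Let $p(h|s)$ be the probability of passing through $h$, and let $S(h)=\{s:p(h|s)>0\}$. The agent has arbitrary beliefs $\mu(\cdot|h)\in\Delta(S(h))$. The bookmaker knows these beliefs and the sets $S(h)$. She regards every $\eta$ that induces these sets as possible.

A *precedent* for state $s$ is a path drawn from $\eta^s$. Precedents are independent of each other and of the agent's path. A *rule* maps the precedents to a fair system of gambles. Its profit is
$$\Gamma(s,\eta)=-\mathbb E\sum_hp(h|s)g(s|h).$$
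As before, strict acceptance can be bought at an arbitrarily small cost.

**Definition 4.** A rule is **universal** if, for every possible $\eta$:

- $\Gamma(s,\eta)\ge0$ for all $s$;
- $\Gamma(s,\eta)>0$ for some $s$ whenever the agent can be Dutch-booked under $\eta$.

**Theorem 4.** *Fix any state $s^*$. There is a universal rule that uses one precedent for $s^*$ and two for every other state. For every $|\mathcal S|\ge2$, there are an environment and a belief system in which no allocation of fewer than $2|\mathcal S|-1$ precedents to the states admits a universal rule.*

**Proof.** A *cycle* $C$ consists of distinct states $s_1,\dots,s_k$, with $k\ge2$ and $s_{k+1}=s_1$, and contingencies $h_1,\dots,h_k$ with $s_i,s_{i+1}\in S(h_i)$. Let
$$a_i=p(h_i|s_i)\mu(s_{i+1}|h_i),\qquad b_i=p(h_i|s_{i+1})\mu(s_i|h_i),\qquad\Delta_C=\prod_ia_i-\prod_ib_i.$$
The ratios $b_i/a_i$ are the discounted odds ratios of CL. By their Theorem 2 and Lemma 1, if the agent can be Dutch-booked, these ratios have a product below one along some cycle. For that cycle, $\Delta_C\ne0$. Rotating a cycle does not change $\Delta_C$, so we consider only cycles with $s^*\notin\{s_2,\dots,s_k\}$.

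**Existence.** At $h_i$, consider the fair gamble in which the agent pays $\mu(s_{i+1}|h_i)$ in state $s_i$ and receives $\mu(s_i|h_i)$ in state $s_{i+1}$. Per unit stake, the bookmaker's expected profit is $a_i$ in $s_i$ and $-b_i$ in $s_{i+1}$. Let
$$z_i=b_1\cdots b_{i-1}\,a_{i+1}\cdots a_k.$$
Then $z_{i+1}a_{i+1}=z_ib_i$ for $i<k$, and $z_1a_1-z_kb_k=\Delta_C$. So the stakes $\Delta_Cz_i$ earn $\Delta_C^2$ in state $s_1$ and zero in the other states.

These stakes are polynomials in the unknown numbers $p(h|s)$. Each monomial has one factor for $s_1$ and at most two for any other state. Replace each factor $p(h|s)$ by the indicator that a precedent for $s$ passes through $h$. Use different precedents for two factors with the same state. By independence, the expected stakes are unchanged.

Adding over cycles gives a rule whose profit in state $s$ is the sum of $\Delta_C^2$ over the cycles that start at $s$. This rule is universal.

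**Optimality.** Let the states be the integers modulo $k$. Take $k$ unordered contingencies $h_i$, with $S(h_i)=\{i,i+1\}$ and uniform beliefs on this set. A DGP is a vector $\theta\in(0,1)^k$, where $p(h_i|i)=\theta_i$ and $p(h_{i-1}|i)=1-\theta_i$.

Suppose that $\prod_i\theta_i=\prod_i(1-\theta_i)$. Then some full-support prior satisfies $\pi_i\theta_i=\pi_{i+1}(1-\theta_{i+1})$ for all $i$, and it generates the agent's beliefs. As in (6), every rule has $\sum_s\pi_s\Gamma(s,\theta)=0$. Hence a universal rule has $\Gamma(s,\theta)=0$ for all $s$ at such $\theta$.

At any other $\theta$, the agent can be Dutch-booked, by Theorem 2 of CL. So there is a state $s$ for which $\Gamma(s,\cdot)$ is not identically zero.

Suppose that some $t\ne s$ has at most one precedent, or that $t=s$ has none. Then $\Gamma(s,\cdot)$ is affine in $\theta_t$. For all values of the other coordinates, it is nonnegative on $(0,1)$ and vanishes at the interior point where the two products are equal. It is therefore identically zero, a contradiction. Thus $s$ has at least one precedent and each other state has at least two. $\blacksquare$

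## 7 Applications to Correlation Neglect

**Financial instruments.** In CL, the founder of Example 1 neglects the persistence of milestones, and an investor who knows the Markov transition probabilities exploits him in four periods. Four periods also suffice for an investor who knows only that the milestones form a Markov chain. She does not even need the sign of the correlation.

A rescaled forward trade at $h$ earns $P(hx)-q_s(x)P(h)$ in state $s$ and zero in the other state. For each state $s$ and signal $x$, let $y$ be the other signal. Make this trade at $h=yxx$ with stake $1$, and at $h=yx$ with stake $-q_s(x)$. If $\lambda_x$ is the true probability that $x$ follows $x$, the total profit is
$$\Gamma(s,P)=P(\beta\gamma)\big(\lambda_\gamma-q_s(\gamma)\big)^2+P(\gamma\beta)\big(\lambda_\beta-q_s(\beta)\big)^2.$$
This is nonnegative for every Markov chain. Among chains with positive transition probabilities, it vanishes only at the founder's own model. With the parameters of CL, it equals $5/864$ in both states. Theorem 1 covers the case in which milestones also depend on unobserved regimes.

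**Monty Hall offers.** In the game of CL, a host opens one of the two doors that do not hide the car, and the agent treats the two closed doors as equally likely. This is the environment in the second part of the proof of Theorem 4, with $k=3$.

A bookmaker who does not know the host's probabilities needs five past games: one with the car behind the first door, and two for each other door. Her fair bets then never lose in expectation, and they profit whenever an informed bookmaker could. No allocation of four games suffices.

## 8 Conclusion

The Dutch-book argument against misspecification does not require a better informed bookmaker. If signals are stationary with bounded rank, she can exploit within a fixed horizon every error of a finite-memory agent that is visible in the law of a single state. In finite environments with known supports, a fixed number of precedents lets her exploit every error that an informed bookmaker could.

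These results concern expected profits with unrestricted stakes. They do not say that she wins with high probability, and a fixed profit from a small error requires large stakes. We leave open the best constant in the quadratic horizon, and whether Theorem 1 extends to agents with hidden Markov models when only bets on the state are available.

## A Appendix: completion of the proofs

**Proof of Lemma 1.**

**(a)** Let $V$ be the $r$-dimensional space spanned by the rows $v\mapsto P(uv)$. Let $A(x)$ act on $V$ from the right by $(fA(x))(v)=f(xv)$. Let $a=P$, and let $e$ be evaluation at the empty word. Then $aA(u)$ is row $u$, and $fA(v)e=f(v)$. This gives the representation and shows that both families span when all words are allowed.

In each family, the span over words of length at most $j$ grows strictly with $j$ until it stabilizes for good. So lengths below $r$ suffice. Stationarity gives $aT=a$ and $Te=e$.

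**(b)** By ergodicity, $n^{-1}\sum_{j<n}P(u\tau^jv)\to P(u)P(v)$ for all words $u,v$. By (a), this means that $n^{-1}\sum_{j<n}T^j\to ea$. Hence every column fixed by $T$ is a multiple of $e$, and $I-T$ has rank $r-1$.

By the Cayley–Hamilton theorem, the limit $ea$ lies in the span of $I,T,\dots,T^{r-1}$. The matrices $A(u)\,ea\,A(v)$ with $|u|,|v|<r$ span all matrices. Each of them is a combination of matrices $A(w)$ with $|w|\le3(r-1)$.

**(c)** Extend $P$ to a shift-invariant measure on $X^{\mathbb Z}$. Let $E$ be an invariant event of positive probability, and let $P_E$ be the conditional process. We can approximate $E$ by events that depend on finitely many coordinates. By invariance, these events can be shifted arbitrarily far into the past. So each function $v\mapsto P(E)P_E(uv)$ is a pointwise limit of finite sums of rows of $P$. Since $V$ is finite-dimensional, all rows of $P_E$ lie in $V$.

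Processes $P_E$ for disjoint events $E$ are linearly independent elements of $V$. The invariant $\sigma$-field therefore consists, up to null sets, of the unions of at most $r$ atoms. Conditioning on an atom gives an ergodic process whose row space lies in $V$. By (b), that row space contains no other stationary process. If there are several atoms, it is a proper subspace of $V$. $\blacksquare$

**Proof of Theorem 2.** Fix $s$, and write $q=q_s$ and $Q=Q_s$. Both parts use the following observation.

**Claim 1.** *Let the $d\times d$ matrices $A(x)$ be close enough to $q(x)E_{11}$, and let their sum have the same first row and first column as $E_{11}$. Then $w\mapsto A(w)_{11}$ is a hidden Markov model with $d$ hidden states.*

*Proof of the Claim.* Let $Z$ have a first column of ones, and let its other columns be a basis of the vectors with zero sum. Then all entries of $ZE_{11}Z^{-1}$ equal $1/d$. So the matrices $ZA(x)Z^{-1}$ are positive. Their sum is stochastic, with uniform invariant distribution, and they generate the given function. $\square$

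**(a)** Let $P$ be i.i.d. with marginal $p$. Let $\mathcal F$ be the set of hidden Markov models with at most $d$ hidden states that have a representation $w\mapsto aA(w)e$, in some basis, with
$$A(x)=q(x)T+\big(p(x)-q(x)\big)Y,\qquad Y=\zeta\xi,\qquad aT=a,\qquad Te=e.$$
Here $\zeta$ is a column and $\xi$ is a row. Scalar representations show that $\mathcal F$ contains $Q$ and $P$.

**Claim 2.** *Let $F$ be a claim of degree at most $N\le d(d+1)/2$. If $Q(F)=0$ and $R(F)\ge0$ for all $R\in\mathcal F$, then $R(F)=0$ for all $R\in\mathcal F$.*

*Proof of the Claim.* Expand $A(F)$ in $T$ and $Y$. The terms without $Y$ contribute $Q(F)=0$ to $R(F)$. In the other terms, leading and trailing powers of $T$ can be dropped. With $\rho(n)=\xi T^n\zeta$, we obtain
$$R(F)=(aYe)\sum_{k\ge0}\ \sum_{n_1,\dots,n_k}c_{n_1\dots n_k}\,\rho(n_1)\cdots\rho(n_k).\tag{7}$$
The coefficients do not depend on $R$, and we can take them symmetric in their indices. They vanish unless $k+1+\sum_in_i\le N$. Define the symmetric polynomials
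$$\Phi_k(z_1,\dots,z_k)=\sum c_{n_1\dots n_k}z_1^{n_1}\cdots z_k^{n_k}.$$
It suffices to show that all of them are zero.

Let $a$ and $e$ be the first unit vectors, and take
$$T=\operatorname{diag}(1,z_1,\dots,z_{d-1}),\qquad\zeta=(1,\dots,1)^\top,\qquad\xi=(\epsilon,w_1,\dots,w_{d-1}).$$
For all $(\epsilon,w,z)$ near zero, Claim 1 shows that this defines a member of $\mathcal F$. It has $aYe=\epsilon$ and $\rho(n)=\epsilon+\sum_iw_iz_i^n$.

Since $\epsilon$ can have either sign, the sum in (7) vanishes at $\epsilon=0$:
$$\sum_k\ \sum_{i_1,\dots,i_k}w_{i_1}\cdots w_{i_k}\Phi_k(z_{i_1},\dots,z_{i_k})=0.$$
This holds on an open set of $(w,z)$, hence identically. Compare the coefficients of the monomials in $w$. By symmetry, $\Phi_0=0$, and each $\Phi_k$ vanishes whenever its arguments take fewer than $d$ distinct values.

Suppose that $\Phi_k\ne0$. Among the points where it is nonzero, choose one with the least number $j$ of distinct coordinates. Then $k\ge j\ge d$. Identify the variables that are equal at this point. The result is a nonzero polynomial in $j$ variables that vanishes whenever two of them coincide. It is divisible by all their pairwise differences, so its degree is at least $j(j-1)/2$. Hence
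$$N\ge k+1+\frac{j(j-1)}2>\frac{d(d+1)}2,$$
a contradiction. $\square$

Restrict all processes to words of length at most $N$. By Claim 2, every hyperplane that supports the convex hull of $\mathcal F$ at $Q$ contains $\mathcal F$. So $Q$ lies in the relative interior of this hull. Therefore, on these words,
$$Q=\lambda P+(1-\lambda)R\tag{8}$$
for some $\lambda\in(0,1)$ and some finite mixture $R$ of members of $\mathcal F$.

Let $g$ be acceptable with horizon $N$. Suppose that it loses at most $\varepsilon$ in every state, under every hidden Markov model with at most $d$ hidden states. Applying (6) to the agent's own prior $\pi$ and model gives $\Gamma_g(s,Q)\le\varepsilon/\pi_s$. By (8), $\lambda\Gamma_g(s,P)\le\varepsilon/\pi_s+\varepsilon$. So $\Gamma_g(s,P)<1$ for small $\varepsilon$.

**(b)** For each state, take the claim $G_d$ of Proposition 1 and implement it as in the proof of Theorem 1. By Proposition 1(a) and Lemma 1(c), the sum of these systems is riskless. It profits at all the stated pairs.

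Conversely, let $g$ be riskless. Equation (6) holds with equality for fair systems. So $\Gamma_g$ vanishes at every pair with which $\mu$ is coherent, including $(s,Q)$. By Lemma 1(c), it remains to show that $\Gamma_g(s,\cdot)$ vanishes on the processes of rank less than $d$. We may assume $d\ge2$.

Write $\Gamma_g(s,P)=P(F)$. Fix a signal $x_0$, and let $y_x=x-q(x)\tau$ for $x\ne x_0$. Every claim is a polynomial in $\tau$ and the $y_x$. Deleting leading and trailing factors $\tau$ changes no expectation, so we may take
$$F=c+\sum_xc_xy_x+\sum_{x,x'}y_xH_{xx'}y_{x'}$$
for some claims $H_{xx'}$. We have $c=Q(F)=0$. Nonnegativity on the i.i.d. processes near $Q$ gives $c_x=0$ for all $x$.

Now set
$$A(\tau)=\begin{pmatrix}1&0\\0&M_\tau\end{pmatrix},\qquad A(y_x)=\begin{pmatrix}0&\epsilon\xi_x\\ \zeta_x&M_x\end{pmatrix},$$
where the matrices $M$ have size $d-1$ and all parameters are small. By Claim 1, this defines a process in $\mathcal P_d$. Under it, the expectation of $F$ is
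$$\epsilon\sum_{x,x'}\xi_xH_{xx'}(M)\zeta_{x'}+O(\epsilon^2).$$
Since $\epsilon$ can have either sign, the sum is zero. The vectors $\xi_x$ and $\zeta_{x'}$ are arbitrary small vectors, so $H_{xx'}(M)=0$ for all small $M$. Being polynomial in $M$, this equality holds for all matrices of size $d-1$. Padding with zeros extends it to smaller matrices. By Lemma 1(a), $P(F)=0$ whenever $P$ has rank less than $d$. $\blacksquare$

**Proof of Theorem 3.**

**1 ⇒ 2)** An acceptable $g$ has $\sum_i\pi_i\Gamma_g(Q_i)\le0$. If $\Gamma_g\ge-\varepsilon$, then $\Gamma_g(Q_i)\le\varepsilon/\pi_i$ for all $i$. Hence $\Gamma_g(P)\le\varepsilon/\min_i\pi_i$.

**2 ⇒ 3)** This is immediate.

**3 ⇒ 1)** The process $Q$ has rank at most $\ell=dk$. Represent it as in Lemma 1(a), and let $J=\{F:A(F)e=0\}$. Let $\mathcal B$ be a basis of the claims in $J$ of degree at most $\ell$, and let $\mathcal B'$ be empty.

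We first show that a process $R$ that satisfies the restrictions is a mixture of the $Q_i$. By Lemma 1(a), each word of length $\ell$ differs from a claim of lower degree by an element of the span of $\mathcal B$. Applying this repeatedly to the last $\ell$ signals of longer words, we reduce any claim to one of degree below $\ell$ by subtracting multiples of claims $ub$. All these claims $ub$ lie in $J$. If the original claim lies in $J$, so does the remainder, which is then in the span of $\mathcal B$. Thus the claims $ub$ span $J$.

It follows that $R$ vanishes on $J$, so $R(F)$ is a linear function of $A(F)e$. By Lemma 1(a), there is a claim $U$ with $R(F)=Q(UF)$ for all $F$. Stationarity of $R$ and ergodicity of the $Q_i$ give
$$R(v)=\lim_n\frac1n\sum_{j<n}Q(U\tau^jv)=\sum_i\pi_iQ_i(U)\,Q_i(v).$$
Distinct ergodic processes are mutually singular, so the coefficients are nonnegative and sum to one.

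Now suppose that $P$ is not a mixture of the $Q_i$. Apply Proposition 1(b) with $D=d$, with $\varphi=2$ at $P$, and with $\varphi=-\varepsilon/2$ elsewhere. The resulting claim $F$ has $Q(F)=0$ and degree at most $N=8(d-1)(3d-1)+2dk$.

Let $f(h)$ be the expected payment of $F$ under $Q$, given $h$. For $|h|<N$, offer $g(x|h)=f(h)-f(hx)$. These gambles are fair, and along every path they pay the bookmaker exactly $F$. A small premium makes them acceptable and meets Definition 3. $\blacksquare$

**Proof of Corollary 1.** Take the restrictions of the last proof with $k=1$. Their analysis did not use positivity of $Q$, and it shows that only $Q$ satisfies them. Apply Proposition 1(b) to $\varphi(P)=\operatorname{dist}(P,Q)-\varepsilon$, for a metric that induces pointwise convergence. We obtain a claim $F$ of degree at most $8(d-1)(3d-1)+2d\le24d^2$ with
$$0=Q(F)=\int P(F)\,d\nu\ge\int\operatorname{dist}(P,Q)\,d\nu-\varepsilon.$$
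Letting $\varepsilon\to0$ proves the first statement. The second follows from (8) with $P\ne Q$. $\blacksquare$
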